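# Optimal control of the Primitive Equations of the ocean with Lagrangian observations in the energy space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of the initial state of the three-dimensional viscous Primitive Equations from the positions of floats drifting at fixed depth. The domain is a horizontally periodic layer with Dirichlet conditions at the top and the bottom. Nodet obtained an optimal control on the interval of local existence of the solutions, with a regularization involving at least three derivatives. We prove that an optimal control exists on every bounded time interval, for every weakly lower semicontinuous regularization which controls the $L^2$ norm. Since weak solutions are not known to be unique, the cost is minimized over Leray–Hopf solutions together with their float trajectories. The proof rests on two properties of these solutions: they are bounded in $L^r(0,T;L^\infty)$, $r<4/3$, in terms of their initial energy, and they are stable under weak $L^2$ convergence of the initial state. For one float and the $L^2$ regularization, the minimum is also the infimum over regular controls.

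**Key-words:** optimal control, Primitive Equations, Lagrangian data, weak solutions

## Introduction

Drifting floats are one of the few sources of information on deep ocean currents. In variational data assimilation [12], their positions are used to estimate the initial state of an ocean model. One minimizes the distance between the measured and the computed positions, plus a regularization term. For the Primitive Equations (PEs), this was done numerically by Nodet [19], who then proved in [20] that an optimal control exists.

Her theorem has two restrictions. The regularization must control $m\ge2$ horizontal derivatives of the gradient of the initial state. Moreover, the state is constructed on an interval $[0,t^*]$ depending on the size of the control, and the proof covers observation times in this interval.

Strong solutions of the PEs are in fact global for $H^1$ data, by the work of Cao and Titi [2], Kobelkov [9] and Kukavica and Ziane [11]; see also [7, 8]. On this basis Korn [10] solved an assimilation problem with Eulerian observations and $H^1$ norms in the cost. Lagrangian observations were treated in [3] for the two-dimensional Navier–Stokes equations. In all these control problems, the control lies in a space where the state equation is well posed.

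In this paper we allow any observation time, and we only ask the regularization to control the energy of the initial state. No well-posedness theory is available at this level. Weak solutions exist [17], but Liao and Tan [15] and Li, Liu, Titi and Wang [13] have shown, for stress-free walls, that they need not be unique. In [13] this occurs for a datum lying in $H^s$ for all $s<1/2$. We therefore minimize over states and trajectories together, as J.-L. Lions does for singular systems [16].

Two difficulties appear. First, the energy estimate only places the velocity at a given depth in $L^2_tH^{1/2}_{xy}$. This neither defines a trajectory nor prevents a float from jumping at time zero in the limit. We prove a bound in $L^r_tL^\infty$ for $r<4/3$. It plays the role of the $L^1_tL^\infty$ estimate of Foias, Guillopé and Temam [5, 6] for the Navier–Stokes equations. Our proof is different from theirs, because the vertical velocity of the PEs loses one derivative. Second, a minimizing sequence of controls converges only weakly, so the limit state could violate the energy inequality at time zero. We prove that it does not. Stability under *strong* convergence of the data is in [13, Proposition 2.1], for stress-free walls. To our knowledge, the $L^r_tL^\infty$ bound and the resulting existence theorem are new.

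The method is to view the PEs as transport-diffusion equations driven by the pressure. We use Nash's estimate [18], which does not see a divergence-free drift, and the two-dimensional character of the unknown part of the pressure. The friction on the walls is controlled by a quantitative form of the estimates of [8, 11].

Section 1 contains the setting and the results. Section 2 is devoted to weak solutions and Section 3 to the existence of an optimal control. In Section 4 we study the $L^2$ regularization more closely.

## 1 Setting of the problem and main results

### 1.1 The Primitive Equations and their weak solutions

Let $\Omega=\mathbb T^2\times(0,a)$, $T>0$, $\nu>0$ and $\alpha,\beta,\gamma\in\mathbb R$. The system studied in [20] is
$$
\left\{\begin{aligned}
&\partial_tU-\nu\Delta U+(U\cdot\nabla_2)U+w\,\partial_zU+\alpha U^\perp+\nabla_2p=0,\qquad \partial_zp=\beta\theta,\\
&\partial_t\theta-\nu\Delta\theta+U\cdot\nabla_2\theta+w\,\partial_z\theta+\gamma w=0,\qquad w=-\int_0^z\nabla_2\cdot U\,dz',
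\end{aligned}\right.\tag{1}
$$
in $\Omega\times(0,T)$, together with
$$
U=0,\ \ \theta=0\ \text{ on }\{z=0\}\cup\{z=a\},\qquad \int_0^a\nabla_2\cdot U\,dz=0.\tag{2}
$$
Here:

- $U=(u,v)$ is the horizontal velocity, $U^\perp=(-v,u)$, $\theta$ is the temperature and $p$ is the pressure;
- $\nabla_2=(\partial_x,\partial_y)$, while $\nabla$ and $\Delta$ act on the three space variables;
- $X=(U,\theta)$ is the state, and $\mathbf u=\mathbf u_X=(U,w)$ is the associated divergence-free velocity.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$. For $m\in\mathbb N=\{0,1,\dots\}$ we set
$$
\begin{aligned}
\mathcal H&=\Big\{X\in L^2(\Omega)^3:\ \nabla_2\cdot\int_0^aU\,dz=0\Big\},\qquad \mathcal V=\mathcal H\cap H^1_0(\Omega)^3,\\
\mathcal U^{m+1}&=\big\{X\in\mathcal V:\ \partial^k_{x,y}X\in H^1(\Omega)^3\text{ for all }k\in\mathbb N^2,\ |k|\le m\big\}.
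\end{aligned}
$$
The Hilbert spaces $\mathcal U^{m+1}$ are those of [20], and the choice among equivalent Hilbert norms on them will play no role. They are dense in $\mathcal H$, and $\mathcal U^1=\mathcal V$.

Let $P$ be the orthogonal projection onto $\mathcal H$. Its kernel consists of the fields $(\nabla_2p_0,0)$ with $p_0\in H^1(\mathbb T^2)$. Put
$$
LX=\Big(\alpha U^\perp+\beta\int_0^z\nabla_2\theta\,dz',\ \gamma w\Big),\qquad b(X,X',X'')=\int_\Omega(\mathbf u_X\cdot\nabla X')\cdot X''.
$$
As $p=p_0(t,x,y)+\beta\int_0^z\theta\,dz'$, system (1) becomes
$$
\partial_tX+P\big(-\nu\Delta X+\mathbf u\cdot\nabla X+LX\big)=0.\tag{3}
$$
Finally let $\mathbb E(s,t)=L^2(s,t;\mathcal V\cap H^2)\cap H^1(s,t;\mathcal H)\subset C([s,t];\mathcal V)$, with
$$
\|X\|_{\mathbb E(s,t)}^2=\sup_{[s,t]}\|\nabla X\|^2+\int_s^t\big(\|X\|_{H^2}^2+\|\partial_tX\|^2\big).
$$

**Definition 1.** A *strong solution* on $[s,t]$ is a solution $X\in\mathbb E(s,t)$ of (3). A *weak solution* on $[0,T]$ is a weakly continuous map $X:[0,T]\to\mathcal H$, belonging to $L^2(0,T;\mathcal V)$, such that
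$$
(X(t),\Phi(t))-(X(s),\Phi(s))=\int_s^t\big[(X,\partial_t\Phi)-\nu(\nabla X,\nabla\Phi)+b(X,\Phi,X)-(LX,\Phi)\big]\tag{4}
$$
for all $0\le s<t\le T$ and $\Phi\in\mathbb E(s,t)$, and such that
$$
\tfrac12\|X(t)\|^2+\int_s^t\big[\nu\|\nabla X\|^2+(LX,X)\big]\le\tfrac12\|X(s)\|^2\tag{5}
$$
for $s=0$ and almost every $s>0$, and all $t\in[s,T]$.

These are the usual Leray–Hopf solutions. By (9) and (11) below, each term of (4) is continuous in $\Phi\in\mathbb E(s,t)$, so smooth test functions give the same notion.

**Theorem 1.** *Let $T>0$ and $1\le r<4/3$.*

*(i) Every $X_0\in\mathcal H$ is the initial value of at least one weak solution. Every weak solution belongs to $C([0,T];\mathcal H)$ and is strong on $[\tau,T]$ for $0<\tau<T$. If $\|X(0)\|\le R$, then*
$$
\|X\|_{L^r(0,T;C(\overline\Omega))}\le C(R,T,r,a,\nu,\alpha,\beta,\gamma).\tag{6}
$$

*(ii) Let $X^n$ be weak solutions such that $X^n(0)\rightharpoonup X_0$ weakly in $\mathcal H$. Then a subsequence converges strongly in $L^r(0,T;C(\overline\Omega))$ to a weak solution with initial value $X_0$.*

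*(iii) If $X_0\in\mathcal V$, the weak solution is unique and strong on $[0,T]$, and $\nabla_2U\in L^1(0,T;C(\overline\Omega))$.*

The substance of this theorem lies in (6) and (ii). The other assertions are known for closely related versions of the PEs [7, 11, 14, 17]. We prove all of them in Section 2.

### 1.2 Float trajectories and cost function

We consider $M$ floats. The $j$-th one is released at $\xi_j^0\in\mathbb R^2$ and stays at height $z_j\in[0,a]$. Given a weak solution, regarded as a periodic function of $(x,y)\in\mathbb R^2$, a *trajectory* of this float is a function $\xi_j\in C([0,T];\mathbb R^2)$ such that
$$
\xi_j(t)=\xi_j^0+\int_0^tU(s,\xi_j(s),z_j)\,ds,\qquad 0\le t\le T.\tag{7}
$$

**Proposition 1.** *For every weak solution, (7) has at least one solution. For each $\delta<1/4$, all solutions are bounded in $C^\delta([0,T])$, uniformly for $X(0)$ in a bounded subset of $\mathcal H$. If $X(0)\in\mathcal V$, the solution of (7) is unique.*

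**Proof.** By (6), $U(s,\cdot,z_j)$ is continuous for almost every $s$ and is bounded by an integrable function of $s$. Carathéodory's theorem gives existence. Hölder's inequality and (6) give $|\xi_j(t)-\xi_j(s)|\le C|t-s|^{1-1/r}$. Uniqueness follows from Theorem 1(iii) and Gronwall's lemma. $\Box$

A pair $(X,\xi)$ is *admissible* if $X$ is a weak solution and $\xi=(\xi_1,\dots,\xi_M)$ satisfies (7). Given times $t_1,\dots,t_N\in[0,T]$, observations $d_i^j\in\mathbb R^2$ and a weight $\omega>0$, its cost is
$$
\mathcal J(X,\xi)=\mathcal J^o(\xi)+\omega\,\mathcal J^b(X(0)),\qquad
\mathcal J^o(\xi)=\frac12\sum_{j=1}^M\sum_{i=1}^N|\xi_j(t_i)-d_i^j|^2.\tag{8}
$$
Our only hypothesis on the regularization is the following.

**(H)** $\mathcal J^b:\mathcal H\to[0,+\infty]$ is not identically $+\infty$, is weakly sequentially lower semicontinuous, and has bounded sublevel sets in $\mathcal H$.

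**Remark 1.** Let $X_b\in\mathcal H$ be a background state and let $\mathcal W$ be a reflexive Banach space continuously embedded in $\mathcal H$. Set $\mathcal J^b(X_0)=\frac12\|X_0-X_b\|_{\mathcal W}^2$, with value $+\infty$ outside $X_b+\mathcal W$. Its sublevel sets are weakly compact in $\mathcal H$, so (H) holds. One may take for $\mathcal W$:

- the energy space $\mathcal H$ itself;
- $\mathcal H\cap H^s$ with $s\ge0$, or $\mathcal U^{m+1}$ with $m\ge0$;
- $B^{1/2}\mathcal H$ with norm $\|B^{-1/2}\cdot\|$, where the covariance operator $B$ is bounded, self-adjoint, positive and injective on $\mathcal H$.

The last choice has the form of the background term in the numerical part of [20]. No smoothing property of $B$ is required.

### 1.3 The control problem and the main result

**Problem 1.** Find an admissible pair $(X^*,\xi^*)$ which minimizes $\mathcal J$ among all admissible pairs. Its initial state $X_0^*=X^*(0)$ is called an *optimal control*.

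**Theorem 2.** *Assume (H). For every $T>0$, every $\omega>0$ and every finite family of floats, observation times and observations, Problem 1 has a solution.*

The proof is in Section 3.

**Remark 2.** By Theorem 1(iii) and Proposition 1, a control $X_0\in\mathcal V$ determines exactly one admissible pair. We then write $\mathcal J(X_0)$ for its cost. For $M=N=1$ and $\mathcal J^b=\frac12\|\cdot\|^2_{\mathcal U^{m+1}}$ with $m\ge2$, Problem 1 is therefore the problem of [20]. Thus Theorem 2 contains the main theorem of that paper, without any condition on the observation time.

For the weakest regularization in Remark 1, one may ask whether the optimal control is unique, and whether admitting all weak solutions lowers the minimum artificially. In Section 4 we prove the following.

**Theorem 3.** *Let $\mathcal J^b(X_0)=\frac12\|X_0-X_b\|^2$.*

*(i) Fix $\omega$, the floats, the observation times and the observations. For $X_b$ in a dense $G_\delta$ subset of $\mathcal H$, the optimal control $X_0^*$ is unique.*

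*(ii) Assume that there is one float ($M=1$), and let $X_b\in\mathcal H$ and $m\in\mathbb N$. The minimum in Problem 1 equals $\inf_{X_0\in\mathcal U^{m+1}}\mathcal J(X_0)$. Moreover, let $\varepsilon_n\downarrow0$ and let $X_0^n$ minimize $\mathcal J(X_0)+\varepsilon_n\|X_0\|^2_{\mathcal U^{m+1}}$ on $\mathcal U^{m+1}$. Then there is a solution $(X^*,\xi^*)$ of Problem 1 such that, along a subsequence, $X_0^n\to X^*(0)$ strongly in $\mathcal H$ and the trajectories converge uniformly to $\xi^*$.*

## 2 Uniform bound and stability for weak solutions of the Primitive Equations

We first split the pressure into two parts and derive estimates for strong solutions. We then bound both parts up to time zero in terms of the energy. An adjoint equation converts these bounds into Theorem 1.

Constants $c,C$ may depend on $a,\nu,\alpha,\beta,\gamma,T$ and on the exponents involved. Any other dependence is indicated.

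### 2.1 Estimation of the non linear terms and splitting of the pressure

For a function $f$ on $\Omega$ we write
$$
\bar f=\frac1a\int_0^af\,dz,\qquad |f|_z=\Big(\int_0^a|f|^2dz\Big)^{1/2},\qquad [f]_\ell=\big\|\,|f|_z\big\|_{L^\ell(\mathbb T^2)}.
$$
Since $|\nabla_2|f|_z|\le|\nabla_2f|_z$, the Gagliardo–Nirenberg inequality on $\mathbb T^2$ gives
$$
[f]_\ell\le C\|f\|^{2/\ell}\|f\|_{H^1}^{1-2/\ell},\qquad 2\le \ell<\infty.\tag{9}
$$
By Poincaré's inequality in $z$, $\|f\|_{H^1}$ can be replaced by $\|\nabla f\|$ if $f\in H^1_0$ or if $\bar f=0$. The second case includes $f=\partial_zU$.

For $X\in\mathcal V$, integration from $z=0$ yields
$$
\sup_z|\mathbf u_X|\le C|\nabla U|_z,\qquad \sup_z|LX|\le C|\nabla X|_z.\tag{10}
$$
Hölder's inequality then gives
$$
\|\mathbf u_Xf\|\le C[\nabla U]_4[f]_4,\qquad
|b(X,X',X'')|\le C\|\nabla X\|\,[\nabla X']_4[X'']_4,\qquad
\|LX\|\le C\|\nabla X\|.\tag{11}
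$$
Strong solutions satisfy (4), and (5) with equality, because $\mathbf u$ is divergence free. By (5), (11) and Gronwall's lemma, every weak solution satisfies
$$
\sup_{[0,T]}\|X\|^2+\int_0^T\|\nabla X\|^2\le C\|X(0)\|^2.\tag{12}
$$

For a strong solution we set
$$
D_1=\big\|\,|U|\,|\nabla U|\,\big\|^2,\qquad D_2=\|\nabla\partial_zU\|^2.
$$

**Lemma 1.** *A strong solution satisfies*
$$
\partial_tU+\mathbf u\cdot\nabla U-\nu\Delta U=G_1+G_2,\tag{13}
$$
*where $G_1$ does not depend on $z$ and, for almost every time,*
$$
\|G_1\|\le CD_1^{1/2},\qquad \|G_1\|_{L^q}\le C\|U\|^{2/q-1}\|\nabla U\|^{3-2/q}\quad(1<q<2),\tag{14}
$$
$$
\big\|\sup_z|G_2|\big\|_{L^2(\mathbb T^2)}\le C\big(\|\nabla X\|+\|\nabla X\|^{1/2}D_2^{1/4}\big).\tag{15}
$$

**Proof.** Let $F$ be the velocity part of $LX$. The left-hand side of (13) equals $-F-\nabla_2p_0$. Put
$$
S=(U\cdot\nabla_2)U+(\nabla_2\cdot U)U,\qquad \sigma=\frac1a\big(\partial_zU|_{z=a}-\partial_zU|_{z=0}\big).
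$$
Integration in $z$ gives $\overline{\mathbf u\cdot\nabla U}=\bar S$ and $\overline{\partial_{zz}U}=\sigma$.

Let $Q$ be the orthogonal projection of $L^2(\mathbb T^2)^2$ onto gradients. It is a matrix of second-order Riesz transforms, so it is bounded on $L^q(\mathbb T^2)^2$ for $1<q<\infty$. We average the velocity equation in $z$ and apply $Q$. Since $Q\bar U=0$, we get $\nabla_2p_0=Q(\nu\sigma-\bar S-\bar F)$. Hence (13) holds with
$$
G_1=Q\bar S,\qquad G_2=-F+Q\bar F-\nu Q\sigma.
$$

The first bound in (14) follows from $|S|\le C|U||\nabla U|$. For the second, $|\bar S|\le C|U|_z|\nabla U|_z$. Thus $\|G_1\|_{L^q}\le C[U]_\ell\|\nabla U\|$ with $1/\ell=1/q-1/2$, and we apply (9).

Each component of $\partial_zU$ has zero vertical mean, so it vanishes somewhere on almost every vertical segment. It follows that $|\sigma|^2\le C|\partial_zU|_z|\partial_{zz}U|_z$. Together with (10), this gives (15). $\Box$

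### 2.2 Energy estimates for strong solutions

The coupling of a Lebesgue norm of $U$ with $\|\partial_zU\|$ in the next proof is taken from [8, 11], which build on [2]. We give the details because we need the exponent $3$ in (16).

**Proposition 2.** *Let $X$ be a strong solution on $[s,t]\subset[0,T]$ such that $\sup_{[s,t]}\|X\|^2+\int_s^t\|\nabla X\|^2\le E^2$. Then*
$$
\sup_{[s,t]}\|\partial_zU\|^2+\int_s^t(D_1+D_2)\le C_E\big(1+\|\nabla X(s)\|^3\big).\tag{16}
$$
*Moreover, if $\|\nabla X(s)\|\le R$, then $\|X\|_{\mathbb E(s,t)}\le C_{E,R}$. The constants do not depend on $s$ or $t$.*

**Proof.** Let $g=\|\sup_z|G_1+G_2|\|_{L^2(\mathbb T^2)}$. By Lemma 1,
$$
g^2\le C\big(D_1+\|\nabla X\|^2+\|\nabla X\|D_2^{1/2}\big).\tag{17}
$$

*The $L^4$ norm.* We multiply (13) by $|U|^2U$, which belongs to $L^\infty_tL^2$. The transport term vanishes. Using Hölder's inequality, then (9) for $|U|^2\in H^1_0$, we get
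$$
\frac14\frac d{dt}\|U\|_{L^4}^4+\nu D_1\le g\,\big[|U|^2\big]_4[U]_4\le Cg\,D_1^{1/4}\|U\|_{L^4}[U]_4 .
$$
For $\eta>0$, the right-hand side is at most $\eta(g^2+D_1)+C_\eta[U]_4^4\|U\|_{L^4}^4$. Taking $\eta$ small and using (17), we obtain
$$
\frac d{dt}\|U\|_{L^4}^4+2\nu D_1\le C[U]_4^4\|U\|_{L^4}^4+C\|\nabla X\|^2+C\|\nabla X\|D_2^{1/2}.\tag{18}
$$

*The vertical derivative.* We multiply (13) by $-\partial_{zz}U$. We have $(\Delta U,\partial_{zz}U)=D_2$ and
$$
\int_\Omega w\,\partial_zU\cdot\partial_{zz}U=\frac12\int_\Omega(\nabla_2\cdot U)|\partial_zU|^2=-\int_\Omega\big((U\cdot\nabla_2)\partial_zU\big)\cdot\partial_zU .
$$
Both parts of the transport term are therefore bounded by $D_1^{1/2}D_2^{1/2}$, and
$$
\frac12\frac d{dt}\|\partial_zU\|^2+\nu D_2\le C(D_1^{1/2}+g)D_2^{1/2}.
$$
By (17) and Young's inequality, there is $C_0>0$ such that
$$
\frac d{dt}\|\partial_zU\|^2+\nu D_2\le C_0\big(D_1+\|\nabla X\|^2\big).\tag{19}
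$$

Set $Y=\|U\|_{L^4}^4+\frac{\nu}{C_0}\|\partial_zU\|^2$. We add (18) to $\nu/C_0$ times (19) and absorb the last term of (18):
$$
Y'+c(D_1+D_2)\le C[U]_4^4\,Y+C\|\nabla X\|^2.
$$
By (9), $\int_s^t[U]_4^4\le CE^4$. The inequality $\|U\|_{L^4}^4\le C\|U\|\|\nabla U\|^3$ shows that $Y(s)\le C_E(1+\|\nabla X(s)\|^3)$. Gronwall's lemma gives (16).

*The full gradient.* We multiply (13) by $-\Delta U$:
$$
\frac d{dt}\|\nabla U\|^2+\nu\|\Delta U\|^2\le C\big(D_1+g^2+\|w\,\partial_zU\|^2\big).
$$
Recall that $\|U\|_{H^2}\le C\|\Delta U\|$. By (9) and (11),
$$
\|w\,\partial_zU\|^2\le C\|\nabla U\|\|\Delta U\|\|\partial_zU\|D_2^{1/2}\le\eta\|\Delta U\|^2+C_\eta\|\partial_zU\|^2D_2\,\|\nabla U\|^2 .
$$
With (16), (17) and Gronwall's lemma, this bounds $U$ in $L^\infty_tH^1\cap L^2_tH^2$. By (9) it also bounds $\int_s^t[\nabla U]_4^4$.

In the same way, multiplying the temperature equation by $-\Delta\theta$ gives
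$$
\frac d{dt}\|\nabla\theta\|^2+\nu\|\Delta\theta\|^2\le C[\nabla U]_4^4\|\nabla\theta\|^2+C\|\nabla U\|^2,
$$
which bounds $\theta$ in $L^\infty_tH^1\cap L^2_tH^2$. The bound on $\partial_tX$ follows from (3) and (11). $\Box$

**Proposition 3.** *Let $0\le s<T$.*

*(a) Every element of $\mathcal V$ is the value at time $s$ of a strong solution on $[s,T]$.*

*(b) Let $X$ be a weak solution such that $X(s)\in\mathcal V$ and (5) holds from time $s$. Then $X$ coincides on $[s,T]$ with any strong solution starting from $X(s)$.*

*(c) A strong solution on $[0,T]$ satisfies $\nabla_2X\in L^1(0,T;C(\overline\Omega))$.*

**Proof.** (a) We may take $s=0$. Let $A$ be the positive self-adjoint operator in $\mathcal H$ associated with the form $\nu(\nabla X,\nabla X')$ on $\mathcal V$. We use the $H^2$ regularity of the hydrostatic Stokes operator [7, Section 4] and of the Dirichlet Laplacian:
$$
D(A)=\mathcal V\cap H^2,\qquad A=-\nu P\Delta,\qquad \|X\|_{H^2}\le C\|AX\|.
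$$
Consequently the solution of $\partial_tZ+AZ=Pf$, $Z(0)=Z_0$, satisfies
$$
\|Z\|_{\mathbb E(0,t)}\le C\big(\|\nabla Z_0\|+\|f\|_{L^2(0,t;L^2)}\big),
$$
with $C$ independent of $t$.

Consider the Banach space of those $X\in L^4(0,t;\mathcal V)$ for which $n_t(X)=(\int_0^t[\nabla X]_4^4)^{1/4}$ is finite. By (9) and (11),
$$
n_t(X)\le C\|X\|_{\mathbb E(0,t)},\quad
\|\mathbf u_X\cdot\nabla X'\|_{L^2_tL^2}\le Cn_t(X)n_t(X'),\quad
\|LX\|_{L^2_tL^2}\le Ct^{1/4}n_t(X).
$$
For $X_0\in\mathcal V$, the quantity $n_t(e^{-\cdot A}X_0)$ tends to $0$ with $t$. Send $X$ to the solution $Z$ with $Z_0=X_0$ and $f=-\mathbf u_X\cdot\nabla X-LX$. For small $t$, this map is a contraction of a small ball for $n_t$. Its fixed point is a strong solution.

Suppose that a solution with no extension is defined only on $[0,T^*)$, with $T^*\le T$. By (12) and Proposition 2 it belongs to $\mathbb E(0,T^*)$, so it has a limit in $\mathcal V$ at $T^*$. It then extends to $T^*$, and beyond if $T^*<T$. This contradiction proves (a).

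(b) Let $\Phi$ be the strong solution and $Z=X-\Phi$. We add (5) to the energy equality of $\Phi$. We then subtract (4), in which $\partial_t\Phi$ is replaced by its value from (3). Since $b(Z,\Phi,\Phi)=0$, we have $b(X,\Phi,X)-b(\Phi,\Phi,X)=b(Z,\Phi,Z)$. The result is
$$
\tfrac12\|Z(t)\|^2+\nu\int_s^t\|\nabla Z\|^2\le-\int_s^t\big[b(Z,\Phi,Z)+(LZ,Z)\big].
$$
By (9) and (11), the last integrand has modulus at most
$$
C[\nabla\Phi]_4\|\nabla Z\|^{3/2}\|Z\|^{1/2}+C\|\nabla Z\|\|Z\|\le\nu\|\nabla Z\|^2+C\big(1+[\nabla\Phi]_4^4\big)\|Z\|^2.
$$
Gronwall's lemma gives $Z=0$.

(c) We use a time-weighted estimate, in the spirit of [4]. Let $X^h$ be the translate of $X$ by $h$ in the direction $x$, and let $Z=(X^h-X)/h$. Then
$$
\partial_tZ+AZ=-P\big(\mathbf u_{X^h}\cdot\nabla Z+\mathbf u_Z\cdot\nabla X+LZ\big).
$$
The norm of the right-hand side is at most $C[\nabla X]_4\|\nabla Z\|^{1/2}\|AZ\|^{1/2}+C\|\nabla Z\|$. Multiplying by $tAZ$, we obtain
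$$
\frac d{dt}\big(t\|\nabla Z\|^2\big)+ct\|Z\|_{H^2}^2\le\|\nabla Z\|^2+C\big(1+[\nabla X]_4^4\big)\,t\|\nabla Z\|^2.
$$
As $\|\nabla Z\|\le C\|X\|_{H^2}$, Gronwall's lemma bounds $\int_0^Tt\|Z\|^2_{H^2}\,dt$ uniformly in $h$. Hence $\int_0^Tt\|\partial_xX\|_{H^2}^2\,dt<\infty$. Agmon's inequality $\|f\|_{C(\overline\Omega)}^2\le C\|f\|_{H^1}\|f\|_{H^2}$ now gives
$$
\int_0^T\|\partial_xX\|_{C(\overline\Omega)}\le C\Big(\int_0^T\|X\|_{H^2}^2\Big)^{1/4}\Big(\int_0^Tt\|\partial_xX\|_{H^2}^2\Big)^{1/4}\Big(\int_0^Tt^{-1/2}\Big)^{1/2}<\infty.
$$
The derivative in $y$ is treated in the same way. $\Box$

### 2.3 Estimation of the pressure near the initial time

**Definition 2.** $\mathcal R(E)$ is the set of functions $X$ on $(0,T]$ which are strong solutions on $[\tau,T]$ for every $\tau\in(0,T)$ and satisfy $\sup_{(0,T]}\|X\|^2+\int_0^T\|\nabla X\|^2\le E^2$.

No initial condition is imposed in this definition.

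**Proposition 4.** *Let $X\in\mathcal R(E)$. Then $\|X\|_{\mathbb E(\tau,T)}\le C_{E,\tau}$ for $0<\tau<T$, and for $1<q<2$,*
$$
\int_0^T\Big(\|G_1\|_{L^q}+\|G_1\|_{L^{4/3}}^{4/3}+\|G_2\|\Big)\le C_E.\tag{20}
$$

**Proof.** There is $s\in(0,\tau)$ such that $\|\nabla X(s)\|^2\le E^2/\tau$. Proposition 2 on $[s,T]$ gives the first assertion, and also
$$
\int_\tau^TD_2\le C_E\,\tau^{-3/2}.
$$

The bounds on $G_1$ follow from (14). Indeed $3-2/q<2$, and $\|G_1\|_{L^{4/3}}^{4/3}\le C\|U\|^{2/3}\|\nabla U\|^2$.

For $G_2$, only the friction term in (15) remains to be estimated. For $\tau\le T/2$, Hölder's inequality gives
$$
\int_\tau^{2\tau}\|\nabla X\|^{1/2}D_2^{1/4}\le\tau^{1/2}\Big(\int_\tau^{2\tau}\|\nabla X\|^2\Big)^{1/4}\Big(\int_\tau^{2\tau}D_2\Big)^{1/4}\le C_E\,\tau^{1/8}.
$$
We sum over $\tau=2^{-k}T$, $k\ge1$. $\Box$

### 2.4 The adjoint transport-diffusion equation

Estimate (22) below is proved by the method of Nash [18]. The continuity at time zero uses the square integrability of the drift. This condition is known to ensure uniqueness of finite-energy solutions of transport-diffusion equations; see [1] and the references there.

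**Lemma 2.** *Let $X\in\mathcal R(E)$, $t\in(0,T]$ and $\psi\in L^\infty(\Omega)$. There is a function $\phi\in C([0,t];L^2)\cap L^2(0,t;H^1_0)$, with $\partial_s\phi\in L^2(0,t;H^{-1})$, such that*
$$
\partial_s\phi+\nabla\cdot(\mathbf u\phi)+\nu\Delta\phi=0,\qquad \phi(t)=\psi.
$$
*For $0<s<t$ and $1\le\ell\le\infty$ it satisfies*
$$
\|\phi(s)\|^2+2\nu\int_s^t\|\nabla\phi\|^2=\|\psi\|^2,\tag{21}
$$
$$
\|\phi(s)\|_{L^\ell}\le C(t-s)^{-\frac32(1-\frac1\ell)}\|\psi\|_{L^1},\tag{22}
$$
*where $C$ does not depend on $X$ or $E$.*

**Proof.** We first work on $[\tau,t]$, with $\tau>0$ and $\psi\in L^2$. The transport term is skew-symmetric, so the Galerkin method gives a solution in $L^\infty_sL^2\cap L^2_sH^1_0$. Since $[\nabla U]_4\in L^4(\tau,t)$, (9) and (11) show that $\mathbf u\phi\in L^2_sL^2$ for every solution in this class. Hence $\partial_s\phi\in L^2(\tau,t;H^{-1})$.

Let $\Psi\in C^2(\mathbb R)$ be convex, with $\Psi(0)=\Psi'(0)=0$ and $\Psi''$ bounded. We test the equation with $\Psi'(\phi)$. The transport term is $\int_\Omega\mathbf u\cdot\nabla\Lambda(\phi)$, where $\Lambda'(\lambda)=\lambda\Psi''(\lambda)$ and $\Lambda(0)=0$. It vanishes for almost every $s$, because $\Lambda(\phi)\in W^{1,3/2}_0$ and $\mathbf u\in H^1\subset L^3$ is divergence free. Therefore
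$$
\frac d{ds}\int_\Omega\Psi(\phi)=\nu\int_\Omega\Psi''(\phi)|\nabla\phi|^2\ge0.
$$
The choice $\Psi(\lambda)=\lambda^2$ gives (21) and uniqueness. Approximating $|\lambda|$ gives $\|\phi(s)\|_{L^1}\le\|\psi\|_{L^1}$. If $\psi$ is bounded, we take $\Psi$ vanishing exactly for $|\lambda|\le\|\psi\|_{L^\infty}$ and get $\|\phi(s)\|_{L^\infty}\le\|\psi\|_{L^\infty}$.

Nash's inequality $\|f\|^{10/3}\le C\|\nabla f\|^2\|f\|_{L^1}^{4/3}$ holds on $H^1_0(\Omega)$. For $\psi\neq0$, the function $y(\lambda)=\|\phi(t-\lambda)\|^2$ thus satisfies $y'\le-c\|\psi\|_{L^1}^{-4/3}y^{5/3}$. This gives
$$
\|\phi(s)\|\le C(t-s)^{-3/4}\|\psi\|_{L^1}.
$$
The same argument applies to the forward equation $\partial_s\chi+\nabla\cdot(\mathbf u\chi)=\nu\Delta\chi$. Moreover $\frac d{ds}(\chi,\phi)=\int_\Omega\mathbf u\cdot\nabla(\chi\phi)=0$. By duality,
$$
\|\phi(s)\|_{L^\infty}\le C(t-s)^{-3/4}\|\psi\|.
$$
Using these two bounds on the two halves of $[s,t]$, we get (22) for $\ell=\infty$. The other values of $\ell$ follow by Hölder's inequality.

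By uniqueness, $\phi$ is defined on $(0,t]$, and it belongs to $L^2(0,t;H^1_0)$ by (21). If $\psi$ is bounded, so is $\phi$. By (10), $\mathbf u\in L^2(0,t;L^2)$. It follows that $\partial_s\phi\in L^2(0,t;H^{-1})$, and hence $\phi\in C([0,t];L^2)$. $\Box$

**Proposition 5.** *Let $X\in\mathcal R(E)$.*

*(a) For $1\le r<4/3$, we have $\|X\|_{L^r(0,T;C(\overline\Omega))}\le C_E$.*

*(b) If $X(t)\rightharpoonup X_0$ weakly in $\mathcal H$ as $t\to0$, then the convergence is strong, and $X$ is a weak solution with initial value $X_0$.*

**Proof.** Let $f$ be one of $u,v,\theta$. It satisfies
$$
\partial_tf+\mathbf u\cdot\nabla f-\nu\Delta f=h_1+h_2 .
$$
For $u$ and $v$, $h_i$ is the corresponding component of $G_i$. For $\theta$, we take $h_1=0$ and $h_2=-\gamma w$. In all cases $h_1$ does not depend on $z$, and $h_1,h_2$ satisfy the bounds stated for $G_1,G_2$ in (20).

Let $\phi$ be given by Lemma 2. When we differentiate $(f,\phi)$, the transport and diffusion terms cancel. Hence, for $0<s<t$,
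$$
(f(t),\psi)=(f(s),\phi(s))+\int_s^t(h_1+h_2,\phi).\tag{23}
$$

(a) Choose $q\in(3r/2,2)$. In (23) we use (22) with $\ell=2$ and with $\ell=q/(q-1)$. We take the supremum over bounded $\psi$ with $\|\psi\|_{L^1}\le1$, and let $s\to0$:
$$
\|f(t)\|_{L^\infty}\le CE\,t^{-3/4}+C\int_0^t\frac{\|h_1(s)\|_{L^q}}{(t-s)^{3/(2q)}}\,ds+C\int_0^t\frac{\|h_2(s)\|}{(t-s)^{3/4}}\,ds.
$$
Both $t^{-3/4}$ and $t^{-3/(2q)}$ belong to $L^r(0,T)$. Young's convolution inequality and (20) give the bound. The function $X$ is measurable with values in $C(\overline\Omega)$, since it belongs to $L^2(\tau,T;H^2)$ for all $\tau>0$.

(b) Let $f_0$ be the weak limit of $f(s)$. As $\phi(s)\to\phi(0)$ strongly in $L^2$, we have $(f(s),\phi(s))\to(f_0,\phi(0))$. By (21) and (9),
$$
\sup_{[0,t]}\|\phi\|\le\|\psi\|,\qquad \int_0^t[\phi]_4^4\le C\|\psi\|^4.
$$
Since $h_1$ does not depend on $z$, we also have $|(h_1,\phi)|\le C\|h_1\|_{L^{4/3}}[\phi]_4$. We let $s\to0$ in (23) and take the supremum over bounded $\psi$ with $\|\psi\|\le1$:
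$$
\|f(t)\|\le\|f_0\|+C\Big(\int_0^t\|h_1\|_{L^{4/3}}^{4/3}\Big)^{3/4}+\int_0^t\|h_2\|.
$$
By (20), $\limsup_{t\to0}\|f(t)\|\le\|f_0\|$. The weak convergence is therefore strong.

For $s>0$, $X$ satisfies (4), and (5) with equality, because it is a strong solution. We can now let $s\to0$ in both. $\Box$

### 2.5 Conclusion of the proof of Theorem 1

*Regularity and the bound (6).* We use the restart argument of Li and Titi [14]. Let $X$ be a weak solution. For almost every $s$, we have $X(s)\in\mathcal V$ and (5) holds from time $s$. By Proposition 3(a),(b), $X$ is strong on $[s,T]$. With (12), this shows that $X\in\mathcal R(C\|X(0)\|)$. Proposition 5 gives (6) and the continuity at time zero.

*Assertion (iii).* This is Proposition 3 with $s=0$.

*Assertion (ii).* All the $X^n$ belong to one set $\mathcal R(E)$. By Proposition 4, they are bounded in $\mathbb E(\tau,T)$ for each $\tau>0$. The embeddings $H^2\subset H^1\cap C(\overline\Omega)$ and $\mathcal V\subset\mathcal H$ are compact. The Aubin–Lions and Arzelà–Ascoli theorems, with a diagonal extraction, give a subsequence and a function $X$ such that, for every $\tau\in(0,T)$,
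$$
X^n\rightharpoonup X\ \text{ in }\mathbb E(\tau,T),\qquad
X^n\to X\ \text{ in }C([\tau,T];\mathcal H)\cap L^2\big(\tau,T;H^1\cap C(\overline\Omega)\big).\tag{24}
$$
The products $\mathbf u^n\cdot\nabla X^n$ converge to $\mathbf u\cdot\nabla X$ in $L^1((\tau,T)\times\Omega)$. They are bounded in $L^2$ by (11), so they also converge weakly in $L^2$. Thus $X$ satisfies (3), and $X\in\mathcal R(E)$.

To identify the initial value, we take in (4) a time-independent $\Phi\in D(A)$. By (9) and (11),
$$
|(X^n(t)-X^n(0),\Phi)|\le C\|\Phi\|_{H^2}\int_0^t\|\nabla X^n\|\big(1+[X^n]_4\big)\le C_E\,t^{1/4}\|\Phi\|_{H^2}.
$$
In the limit, $|(X(t)-X_0,\Phi)|\le C_E\,t^{1/4}\|\Phi\|_{H^2}$. Since $X$ is bounded in $\mathcal H$ and $D(A)$ is dense, $X(t)\rightharpoonup X_0$ as $t\to0$. By Proposition 5(b), $X$ is a weak solution with initial value $X_0$.

Finally, choose $r_1\in(r,4/3)$. Proposition 5(a) gives
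$$
\|X^n-X\|_{L^r(0,\tau;C(\overline\Omega))}\le C_E\,\tau^{1/r-1/r_1}.
$$
Together with (24), this proves the convergence in $L^r(0,T;C(\overline\Omega))$.

*Existence.* We approximate $X_0\in\mathcal H$ by elements of $\mathcal V$ and apply (ii) to the corresponding strong solutions. $\Box$

## 3 Existence of an optimal control in the energy space

As in [20], we use a minimizing sequence. We first show that admissible pairs are compact, and then that the limit is optimal.

### 3.1 Limit of the trajectories

**Proposition 6.** *Let $(X^n,\xi^n)$ be admissible pairs such that $X^n(0)\rightharpoonup X_0$ weakly in $\mathcal H$. There is an admissible pair $(X,\xi)$ with $X(0)=X_0$ such that, along a subsequence, $\xi^n\to\xi$ uniformly on $[0,T]$. If $X_0\in\mathcal V$, the whole sequence $\xi^n$ converges.*

**Proof.** By Theorem 1(ii), we may assume that $X^n\to X$ in $L^1(0,T;C(\overline\Omega))$, where $X$ is a weak solution with $X(0)=X_0$. By Proposition 1 and the Arzelà–Ascoli theorem, we may also assume that $\xi^n\to\xi$ uniformly. For each float,
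$$
\begin{aligned}
\int_0^T\big|U^n(s,\xi_j^n(s),z_j)-U(s,\xi_j(s),z_j)\big|\,ds
&\le\|U^n-U\|_{L^1(0,T;C(\overline\Omega))}\\
&\quad+\int_0^T\big|U(s,\xi^n_j(s),z_j)-U(s,\xi_j(s),z_j)\big|\,ds.
\end{aligned}
$$
The last integrand tends to zero for almost every $s$ and is bounded by $2\|U(s)\|_{C(\overline\Omega)}$. By dominated convergence, the right-hand side tends to zero. Hence $\xi$ satisfies (7).

If $X_0\in\mathcal V$, there is only one admissible pair with this initial value. Every subsequence of $(\xi^n)$ then has a further subsequence with the same limit. $\Box$

### 3.2 Proof of Theorem 2

By (H), Theorem 1(i) and Proposition 1, some admissible pair has finite cost. Let $(X^n,\xi^n)$ be a minimizing sequence of pairs of finite cost. Then $\mathcal J^b(X^n(0))$ is bounded, so $X^n(0)$ is bounded in $\mathcal H$.

After extraction, $X^n(0)\rightharpoonup X_0^*$, and Proposition 6 provides an admissible pair $(X^*,\xi^*)$ such that
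$$
X^*(0)=X_0^*,\qquad \xi^n\to\xi^*\ \text{uniformly},\qquad \mathcal J^o(\xi^n)\to\mathcal J^o(\xi^*).\tag{25}
$$
Since $\mathcal J^b(X_0^*)\le\liminf\mathcal J^b(X^n(0))$, we conclude that $\mathcal J(X^*,\xi^*)\le\inf\mathcal J$. $\Box$

## 4 Regularization by the energy norm

In this section $\mathcal J^b(X_0)=\frac12\|X_0-X_b\|^2$, and we prove Theorem 3.

### 4.1 Uniqueness of the control for a generic background

We use a classical convexity argument from the theory of nearest points. Let $\mu(X_b)\in[0,\infty)$ be the minimum in Problem 1. Expanding the square, we get
$$
W(X_b):=\frac\omega2\|X_b\|^2-\mu(X_b)=\sup_{(X,\xi)\ \text{admissible}}\Big[\omega\,(X(0),X_b)-\frac\omega2\|X(0)\|^2-\mathcal J^o(\xi)\Big].
$$
The set of admissible pairs does not depend on $X_b$. So $W$ is finite, convex and lower semicontinuous on $\mathcal H$, and hence continuous. If $X_0^*$ is an optimal control for $X_b$, then $\omega X_0^*$ is a subgradient of $W$ at $X_b$.

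By Mazur's theorem [21, Theorem 1.20], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. At such points the subgradient is unique. This proves Theorem 3(i). $\Box$

### 4.2 Approximation by regular controls

Let $M=1$. We drop the index of the float, and let $(X,\xi)$ be a solution of Problem 1. Since $X(T)\in\mathcal V$, we can continue $X$ as a strong solution, and $\xi$ as a trajectory, up to time $T+1$.

For $0<\tau<1$, set $h_\tau=\xi(\tau)-\xi^0$ and, for $0\le t\le T$,
$$
X^\tau(t,x,y,z)=X\big(t+\tau,(x,y)+h_\tau,z\big),\qquad \xi^\tau(t)=\xi(t+\tau)-h_\tau .
$$
The PEs are invariant under horizontal translations and time shifts, so $X^\tau$ is a strong solution on $[0,T]$. The function $\xi^\tau$ is its trajectory starting from $\xi^0$.

As $\tau\to0$, we have $h_\tau\to0$ and $\xi^\tau\to\xi$ uniformly. Also $X^\tau(0)\to X(0)$ in $\mathcal H$, by Theorem 1(i) and the continuity of translations. Hence $\mathcal J(X^\tau(0))\to\mu(X_b)$, and therefore
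$$
\inf_{X_0\in\mathcal V}\mathcal J(X_0)=\mu(X_b).
$$
By the last assertion of Proposition 6, $\mathcal J$ is continuous on $\mathcal V$ for the norm of $\mathcal H$. Since $\mathcal U^{m+1}\subset\mathcal V$ is dense for this norm, the infimum over $\mathcal U^{m+1}$ is also $\mu(X_b)$.

The minimizers $X_0^n$ in Theorem 3(ii) exist by Theorem 2. For every $Y_0\in\mathcal U^{m+1}$,
$$
\mathcal J(X_0^n)\le\mathcal J(Y_0)+\varepsilon_n\|Y_0\|^2_{\mathcal U^{m+1}}.
$$
Thus $\limsup\mathcal J(X_0^n)\le\mu(X_b)$, and the corresponding pairs form a minimizing sequence for Problem 1. By Section 3.2, along a subsequence, $X_0^n\rightharpoonup X_0^*$ and (25) holds for a solution $(X^*,\xi^*)$.

Both the total cost and the observation term converge to their values at $(X^*,\xi^*)$. Hence $\|X_0^n-X_b\|\to\|X_0^*-X_b\|$, and $X_0^n\to X_0^*$ strongly in $\mathcal H$. $\Box$

**Remark 3.** A single translation brings only one float back to its release point, and we do not know whether Theorem 3(ii) holds for $M\ge2$. Theorem 3(i) concerns the control only: when $X_0^*\notin\mathcal V$, we do not claim that the optimal state is unique. Whether the $L^2$ norm in (H) can be replaced by a weaker one is also left open.
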